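\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\conp}{\overset{P}{\rightarrow}}
\newtheorem{theorem}{Theorem}

\title{A random walk proof of weak convergence for the estimator of excess recurrent events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The burden of a disease can be measured by the number of recurrent events that patients have beyond what population rates predict. Hedberg et al.\ (2026) introduced a non-parametric estimator of this number and proved that its standardised error converges weakly to a Gaussian process. We give a short elementary proof under the same conditions, with jumps and ties allowed. The main observation is that a sum of independent, identically distributed, centred processes of uniformly bounded variation is, up to a constant, the conditional expectation of a simple random walk run on an independent clock. Doob's inequality for this walk gives one estimate, which yields both tightness and the linearisation of the estimator. Neither a Donsker theorem nor the functional delta method is used.
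\end{abstract}

\section{Introduction}
Registries record how often patients are admitted to hospital, but seldom show reliably which admissions are due to a given disease. Hedberg et al.\ (2026) therefore subtract known population rates from the observed event rate, and weight the difference by estimated survival. Their main result, theorem 2 of their paper, is a functional central limit theorem for this estimator. It is the basis of their confidence intervals.

Their proof draws on three substantial results. The first is the central limit theorem for monotone processes (van der Vaart \& Wellner, 2023, Example 2.11.16), which rests on bracketing and chaining. The second is compact differentiability of the Stieltjes integral and of the product integral (Gill \& Johansen, 1990). The third is the functional delta method.

Another approach, which they mention without carrying it out, is to expand the estimator directly. Without population rates the estimator is that of Cook \& Lawless (1997) and Ghosh \& Lin (2000), and the latter paper proceeds in this way. The difficulty then moves to tightness of the leading term and to negligibility of the remainder. These are handled by empirical process theory and by the asymptotic representation of the Kaplan--Meier estimator.

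To our knowledge, no existing proof avoids such tools. We show that both difficulties are settled by one fourth moment bound for the simple random walk. The link is that the increasing and decreasing parts of a centred process have equal means. If a coin selects one of the two parts, and a time is drawn from that part, then the time is independent of the coin.

Section \ref{sec:est} defines the estimator and states two theorems: the random walk bound and the theorem of Hedberg et al. Section \ref{sec:disc} compares the argument with earlier ones and credits the ideas it borrows. Complete proofs are given in the appendix.

\section{The non-parametric estimator}\label{sec:est}
All functions are defined on $[0,\tau]$. We write $\|\cdot\|$ for the supremum norm, $\mathbb{D}[0,\tau]$ for the càdlàg functions, and $f_-(t)=f(t-)$. Integrals $\int_0^t$ are over $[0,t]$. At time $0-$ survival functions equal one and all other functions equal zero, so total variation includes a possible jump at $0$. We put $1/0=0$.

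Consider $n$ independent and identically distributed (iid) individuals. Individual $i$ has covariates $X_i$, a time of death $D_i$ and an independent censoring time $C_i$. Let $N_i^R(t)$ count the observed recurrent events, and put $N_i^D(t)=1(D_i\le t\wedge C_i)$ and $Y_i(t)=1(D_i\wedge C_i\ge t)$. The cumulative population rate $\Lambda_P^R(t;X_i)$ is known and non-decreasing in $t$. The conditions of Hedberg et al.\ are that, for some constants $K_1,K_2<\infty$ and $\varepsilon>0$,
\begin{enumerate}
\item $N_i^R(\tau)\le K_1$ almost surely,
\item $\Lambda_P^R(\tau;X_i)<K_2$ almost surely,
\item $\Lambda_P^R(\cdot\,;X_i)$ is càdlàg,
\item $P(Y_i(\tau)=1)\ge\varepsilon$.
\end{enumerate}

The observed excess of individual $i$ is
\[
A_i(t)=N_i^R(t)-\int_0^tY_i(u)\,d\Lambda_P^R(u;X_i).
\]
With $y(t)=E[Y_i(t)]\ge\varepsilon$, the marginal excess rate and the marginal hazard are
\begin{align}\label{eq:rates}
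d\Lambda_E^R=\frac{dE[A_i]}{y},\qquad d\Lambda^D=\frac{dE[N_i^D]}{y}.
\end{align}
In the additive rate model of Hedberg et al., the numerators are the expectations of $Y_i$ times the individual excess rate and hazard. Hence (\ref{eq:rates}) agrees with their definitions. Let $S(t)=P(D_i>t)$. Independent censoring gives $dE[N_i^D(t)]=-P(C_i\ge t)\,dS(t)$ and $y(t)=P(C_i\ge t)S_-(t)$, so that $dS=-S_-\,d\Lambda^D$.

Let $A$, $N^D$ and $Y$ be the sample averages of $A_i$, $N_i^D$ and $Y_i$, and define
\[
d\hat\Lambda_E^R=\frac{dA}{Y},\qquad d\hat\Lambda^D=\frac{dN^D}{Y},\qquad
\hat S(t)=\prod_{u\le t}\bigl(1-\Delta\hat\Lambda^D(u)\bigr).
\]
The estimand and its estimator are
\begin{align}\label{eq:mu}
\mu_E(t)=\int_0^tS\,d\Lambda_E^R,\qquad \hat\mu_E(t)=\int_0^t\hat S\,d\hat\Lambda_E^R.
\end{align}

Two definitions are needed for the first theorem. A càdlàg process $F$ is \emph{balanced} if $E[F(t)]=0$ for all $t$ and its total variation is almost surely at most some constant $K>0$. For a grid $\pi=\{0=t_0<\dots<t_k=\tau\}$, we let $f^\pi(t)$ be the value of $f$ at the last grid point not exceeding $t$.

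\begin{theorem}\label{thrm:walk}
Let $F_1,F_2,\dots$ be iid balanced processes with constant $K$, and let $V_n=n^{-1/2}\sum_{i=1}^nF_i$. For every $\delta>0$ there is a grid $\pi$ such that
\begin{align}\label{eq:bound}
E\|V_n-V_n^\pi\|^4\le160K^4\Bigl(\delta+\frac1n\Bigr)\qquad\text{for all }n.
\end{align}
Consequently $V_n$ converges weakly on $(\mathbb{D}[0,\tau],\|\cdot\|)$ to a tight zero mean Gaussian process with covariance function $E[F_1(s)F_1(t)]$, and $\|V_n\|=O_P(1)$.
\end{theorem}

The second theorem is the main result of Hedberg et al., with the covariance made explicit. Define the residuals
\[
dM_i^R=dA_i-Y_i\,d\Lambda_E^R,\qquad dM_i^D=dN_i^D-Y_i\,d\Lambda^D,
\]
and put
\begin{align}\label{eq:Phi}
\Phi_i(t)=\int_0^t\frac{S}{y}\,dM_i^R-\int_0^t\left(\int_0^u\frac{S_-}{y}\,\frac{dM_i^D}{S}\right)d\mu_E(u).
\end{align}

\begin{theorem}\label{thrm:est}
Under conditions 1--4, $W_n=\sqrt n(\hat\mu_E-\mu_E)$ converges weakly on $(\mathbb{D}[0,\tau],\|\cdot\|)$ to a zero mean Gaussian process with covariance function $v(s,t)=E[\Phi_1(s)\Phi_1(t)]$.

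The same holds if $S$ and $\hat S$ in (\ref{eq:mu}) are replaced by $S_-$ and $\hat S_-$. In (\ref{eq:Phi}) the first integrand is then $S_-/y$ and the inner integral is over $[0,u)$.
\end{theorem}

We include both versions because Hedberg et al.\ introduce $S(t)$ as $P(D_i\ge t)$, whereas their estimator and their proof use the product integral over $[0,t]$, which corresponds to $P(D_i>t)$. The two estimands differ by $\sum_{u\le t}P(D_i=u)\Delta\Lambda_E^R(u)$. This vanishes unless $\Lambda^D$ and $\Lambda_E^R$ jump at a common time. If they do, theorem \ref{thrm:est} shows that the estimator is consistent only for the estimand with the matching convention. The theorem thus covers every reading under which the original statement holds.

\section{Discussion}\label{sec:disc}
We have proved the theorem of Hedberg et al.\ with no additional assumption. In particular, $\Lambda^D$ need not be continuous and $S(\tau)$ may be zero. Since $S_-/S=1/(1-\Delta\Lambda^D)$, the limit is the one found in their appendix.

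Several parts of the argument are old. The splitting of the estimation error into a rate term and a survival term is as in Ghosh \& Lin (2000). Identity (\ref{eq:km}) below is the Duhamel equation (Gill \& Johansen, 1990), and (\ref{eq:abel}) is a form of Abel's inequality. Replacing an integrator by a step function is a standard device; see Gill (1989) and Radulović \& Wegkamp (2017, Lemma 10). The weak convergence in theorem \ref{thrm:walk} is also known, since it follows from the central limit theorem for monotone processes. Finally, it is classical to view a monotone function as a mixture of indicators, and to attach random signs to a sample (see e.g.\ Pollard, 1984, Chapter II).

The step that we have not seen elsewhere is the exact representation (\ref{eq:rep}), in which the mean zero property alone makes the signs independent of the times. It reduces tightness to Doob's inequality on a single grid, where the earlier route needs chaining over a sequence of partitions. The same bound then controls the remainder, for which pointwise consistency of the weights is enough. This removes the compact differentiability results and the delta method. It also removes the need for prior knowledge of the Kaplan--Meier estimator, whose consistency is obtained along the way. The only limit theorems taken as given are the law of large numbers and the central limit theorem for bounded random vectors, together with the general characterisation of weak convergence recalled in the appendix.

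\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Cook, R. J., \& Lawless, J. F. (1997). Marginal analysis of recurrent events and a terminating event. \emph{Statistics in Medicine}, 16, 911--924.
\item Ghosh, D., \& Lin, D. Y. (2000). Nonparametric analysis of recurrent events and death. \emph{Biometrics}, 56, 554--562.
\item Gill, R. D. (1989). Non- and semi-parametric maximum likelihood estimators and the von Mises method (Part 1). \emph{Scandinavian Journal of Statistics}, 16, 97--128.
\item Gill, R. D., \& Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. \emph{The Annals of Statistics}, 18, 1501--1555.
\item Hedberg, J., Hössjer, O., Nordenvall, C., Andersson, T. M-L, \& Syriopoulou, E. (2026). A non-parametric estimator for excess recurrent events. arXiv:2609.26328.
\item Pollard, D. (1984). \emph{Convergence of stochastic processes}. Springer.
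\item Radulović, D., \& Wegkamp, M. (2017). Weak convergence of stationary empirical processes. arXiv:1704.07873.
\item van der Vaart, A. W. (1998). \emph{Asymptotic statistics}. Cambridge University Press.
\item van der Vaart, A. W., \& Wellner, J. A. (2023). \emph{Weak convergence and empirical processes} (2nd ed.). Springer.
\end{list}

\appendix
\section{Appendix}
We use two textbook facts.
\begin{enumerate}
\item[(a)] Doob's $L^4$ inequality. For a simple symmetric random walk $\xi_0=0,\xi_1,\xi_2,\dots$,
\[
E\max_{l\le b}\xi_l^4\le(4/3)^4E[\xi_b^4]=(4/3)^4(3b^2-2b)\le10b^2.
\]
\item[(b)] Processes with bounded paths converge weakly in the supremum norm to a tight limit if and only if the following two conditions hold (van der Vaart, 1998, Theorem 18.14). Their finite-dimensional distributions converge. For every $\eta>0$ there is a finite partition of the index set such that, for all large $n$, the largest oscillation within a cell exceeds $\eta$ with outer probability at most $\eta$.
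\end{enumerate}
Since $\mathbb{D}[0,\tau]$ is closed under uniform limits, for càdlàg processes the convergence in (b) takes place in $\mathbb{D}[0,\tau]$. Suprema and variations of càdlàg paths are determined by countably many time points, so they are measurable.

\subsection{Proof of theorem 1}
\begin{proof}
Let $F_i=F_i^+-F_i^-$ be the Jordan decomposition into non-decreasing càdlàg processes with values in $[0,K]$. Independently of each other and of the $F_i$, take fair signs $\sigma_i=\pm1$ and variables $U_i$ uniform on $(0,K)$. Put
\[
T_i=\inf\{t\in[0,\tau]:F_i^{\sigma_i}(t)\ge U_i\},\qquad\inf\emptyset=\infty.
\]
By right continuity, $T_i\le t$ if and only if $U_i\le F_i^{\sigma_i}(t)$. Hence
\begin{align}\label{eq:coin}
P(T_i\le t,\ \sigma_i=\pm1\mid F_i)=\frac{F_i^\pm(t)}{2K},\qquad0\le t\le\tau.
\end{align}
Subtracting the two cases of (\ref{eq:coin}) and summing over $i$ gives
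\begin{align}\label{eq:rep}
V_n(t)=\frac{2K}{\sqrt n}\,E[R_n(t)\mid F_1,\dots,F_n],\qquad R_n(t)=\sum_{i=1}^n\sigma_i1(T_i\le t).
\end{align}
The two cases of (\ref{eq:coin}) have the same expectation, because $E[F_i(t)]=0$. Thus $\sigma_i$ is independent of $T_i$. As the pairs $(\sigma_i,T_i)$ are iid, the signs remain iid and fair given all the times. In other words, $R_n$ is a simple random walk that takes its steps at the times $T_i$.

Let $\pi$ consist of $0$, $\tau$ and those quantiles of $T_1$ at levels $\delta,2\delta,\dots$ that lie in $[0,\tau]$. Then $p_j=P(t_{j-1}<T_1<t_j)\le\delta$ and $\sum_jp_j\le1$. The number $B_j$ of times $T_1,\dots,T_n$ in $(t_{j-1},t_j)$ is binomial with parameters $n$ and $p_j$. Condition on the times and sort them, breaking ties by index. On $[t_{j-1},t_j)$ every value of $R_n-R_n^\pi$ is then a partial sum of the $B_j$ corresponding signs, and at $\tau$ the value is zero. By (a),
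\[
E\|R_n-R_n^\pi\|^4\le10\sum_{j=1}^kE[B_j^2]\le10\sum_{j=1}^k(n^2p_j^2+np_j)\le10n^2\Bigl(\delta+\frac1n\Bigr).
\]
By (\ref{eq:rep}) and Jensen's inequality, $E\|V_n-V_n^\pi\|^4\le16K^4n^{-2}E\|R_n-R_n^\pi\|^4$. This proves (\ref{eq:bound}).

The finite-dimensional distributions of $V_n$ converge to the stated Gaussian laws by the central limit theorem. On the cells $[t_{j-1},t_j)$ and $\{\tau\}$ the oscillation of $V_n$ is at most $2\|V_n-V_n^\pi\|$. So (\ref{eq:bound}) and Markov's inequality verify the second condition of (b). Hence $V_n$ converges weakly, and in particular $\|V_n\|=O_P(1)$.
\end{proof}

\subsection{Proof of theorem 2}
\begin{proof}
By conditions 1--3, $A_i$ is càdlàg with total variation at most $K_1+K_2$. By condition 4, $\Lambda_E^R$, $\Lambda^D$ and $\mu_E$ then have finite variation. It follows from (\ref{eq:rates}) that $M_i^R$ and $M_i^D$ are balanced. If $F$ is balanced, then by Fubini's theorem so are $\int_0^\cdot F\,d\mu_E$ and $\int_0^\cdot h\,dF$ for any bounded non-random Borel function $h$. The function $1/S$ is bounded, since $S\ge\varepsilon$ on $[0,\tau)$. Theorem \ref{thrm:walk} therefore applies to each of
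\[
V_n^R=\frac1{\sqrt n}\sum_{i=1}^nM_i^R,\qquad
V_n^D=\frac1{\sqrt n}\sum_{i=1}^n\int_0^\cdot\frac{dM_i^D}{S},\qquad
L_n=\frac1{\sqrt n}\sum_{i=1}^n\Phi_i.
\]
In particular $L_n$ has the required limit, and by (b) it suffices to show that $\|W_n-L_n\|\conp0$. We work on the event $Y(\tau)\ge\varepsilon/2$, whose probability tends to one by the law of large numbers.

\medskip\noindent\emph{An exact formula for $W_n$.}
The definitions give
\[
\sqrt n\,d(\hat\Lambda_E^R-\Lambda_E^R)=\frac{dV_n^R}{Y},\qquad
\sqrt n\,\frac{d(\hat\Lambda^D-\Lambda^D)}{S}=\frac{dV_n^D}{Y}.
\]
Since $d\hat S=-\hat S_-\,d\hat\Lambda^D$ and $dS=-S_-\,d\Lambda^D$, the quotient rule shows that, as long as $S>0$,
\[
d\Bigl(\frac{\hat S}{S}\Bigr)=\frac{S_-\,d\hat S-\hat S_-\,dS}{S\,S_-}=-\hat S_-\,\frac{d(\hat\Lambda^D-\Lambda^D)}{S}.
\]
Integrating, we obtain
\begin{align}\label{eq:km}
\sqrt n\bigl(\hat S(t)-S(t)\bigr)=-S(t)\int_0^t\frac{\hat S_-}{Y}\,dV_n^D.
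\end{align}
This also holds if $S(t)=0$. In that case $t=\tau$ and almost surely everyone at risk at $\tau$ dies then, so both sides vanish. Inserting (\ref{eq:km}) into $d(\hat\mu_E-\mu_E)=\hat S\,d(\hat\Lambda_E^R-\Lambda_E^R)+(\hat S-S)\,d\Lambda_E^R$ yields
\begin{align}\label{eq:exact}
W_n(t)=\int_0^t\frac{\hat S}{Y}\,dV_n^R-\int_0^t\left(\int_0^u\frac{\hat S_-}{Y}\,dV_n^D\right)d\mu_E(u).
\end{align}
By (\ref{eq:Phi}), $L_n$ is the same expression with $S$ and $y$ in place of $\hat S$ and $Y$. As $\mu_E$ has finite variation, it remains to prove that
\begin{align}\label{eq:goal}
\Bigl\|\int_0^\cdot(\hat w-w)\,dV_n\Bigr\|\conp0,
\end{align}
where $V_n$ is $V_n^R$ or $V_n^D$, and $(\hat w,w)$ is $(\hat S/Y,S/y)$ or $(\hat S_-/Y,S_-/y)$.

\medskip\noindent\emph{Replacing the weights.}
Each of the four weights is a product $gh$, with $g$ non-increasing, $h$ non-decreasing, $0\le g\le1$ and $0\le h\le2/\varepsilon$. Let $f$ be càdlàg with finite variation. The set $I_{a,b}=\{u\in[0,t]:g(u)>a,\ h(u)>b\}$ is an interval, so $|\int_{I_{a,b}}df|\le2\|f\|$. By Fubini's theorem,
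\begin{align}\label{eq:abel}
\Bigl|\int_0^tgh\,df\Bigr|=\Bigl|\int_0^1\!\!\int_0^{2/\varepsilon}\Bigl(\int_{I_{a,b}}df\Bigr)\,db\,da\Bigr|\le\frac4\varepsilon\|f\|.
\end{align}
This bound holds path by path, so dependence between the weight and $f$ does not matter.

Applied to (\ref{eq:km}), it gives $\|\hat S-S\|\le4\|V_n^D\|/(\varepsilon\sqrt n)\conp0$. Together with the law of large numbers for $Y(t)$, this shows that $\hat w(t)\conp w(t)$ for each fixed $t$.

Now fix $\delta>0$ and take the grid that theorem \ref{thrm:walk} provides for $V_n$. Write $V_n=(V_n-V_n^\pi)+V_n^\pi$ and apply (\ref{eq:abel}) to the first part, once with $\hat w$ and once with $w$. The second part is a step function with jumps of size at most $2\|V_n\|$ at the grid points. Therefore
\[
\Bigl\|\int_0^\cdot(\hat w-w)\,dV_n\Bigr\|\le\frac8\varepsilon\|V_n-V_n^\pi\|+2\|V_n\|\sum_{j=0}^k|\hat w(t_j)-w(t_j)|.
\]
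The last term tends to zero in probability, since the grid is fixed and $\|V_n\|=O_P(1)$. By (\ref{eq:bound}) and Markov's inequality, for every $\eta>0$,
\[
\limsup_{n\to\infty}P\Bigl(\Bigl\|\int_0^\cdot(\hat w-w)\,dV_n\Bigr\|>2\eta\Bigr)\le160\Bigl(\frac{8K}{\varepsilon\eta}\Bigr)^4\delta,
\]
where $K$ bounds the variation of the summands of $V_n$. Letting $\delta\downarrow0$ proves (\ref{eq:goal}), and with it the first assertion.

For the version with $S_-$ and $\hat S_-$, take left limits in (\ref{eq:km}) before inserting it. Then (\ref{eq:exact}) holds with first integrand $\hat S_-/Y$ and with the inner integral over $[0,u)$. The modified $\Phi_i$ are balanced as before, and (\ref{eq:goal}) again gives $\|W_n-L_n\|\conp0$.
\end{proof}

\end{document}
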